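# On the set of convergent shifts of the generalized Jacobi scheme for stabilized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Jacobi scheme of Beik, Benzi and Chaparpordi solves a stabilized saddle point problem by inverting the positive definite (1,1)-block exactly and replacing the semidefinite $n\times n$ block $C$ by $\alpha I+\theta C$, with $\theta=1$, $0$ or $1/2$. A Rayleigh quotient argument gives convergence when the shift $\alpha$ exceeds a threshold. We study how far this result can be improved. The convergent shifts need not form an interval: in the worst case they form $\Theta(n^2)$ separate intervals. The worst-case ratio of the Rayleigh quotient threshold to the smallest valid threshold is at most 16 for $\theta=0$, has exact order $(3+2\sqrt2)^n$ for $\theta=1$, and is infinite for $\theta=1/2$ and $n\ge2$. For $\theta=1$ we also determine all sets of convergent shifts that occur when $n$ is unrestricted.

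**Keywords:** iterative methods; convergence; saddle point problems; quadratic eigenvalue problems.

**AMS Subject Classification:** 65F10, 15A22.

## 1 Introduction

We are concerned with linear systems

$$\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix}.\tag{1}$$

Our standing assumptions are that $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has rank $n$, and $C$ is symmetric positive semidefinite. We write $S=B^TA^{-1}B$.

Starting from a splitting $C=M-N$, Beik, Benzi and Chaparpordi [1] introduced the generalized Jacobi (GJ) scheme

$$Ax^{(k+1)}=b_1-By^{(k)},\qquad My^{(k+1)}=Ny^{(k)}+B^Tx^{(k)}+b_2.\tag{2}$$

Their Cases I, II and III [1, Remark 2.6] correspond to

$$M=\alpha I+\theta C,\qquad \alpha>0,$$

with $\theta=1$, $0$ and $1/2$, respectively. (In Case III our $\alpha$ is half of theirs.) In each case they prove convergence for all $\alpha$ above an explicit bound. Their Rayleigh quotient argument in fact gives convergence for all $\alpha>\hat\alpha$, where

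$$\hat\alpha=\max\Big\{0,\ \lambda_{\max}(S-\theta C),\ \tfrac12\lambda_{\max}\big((1-2\theta)C-S\big)\Big\}.\tag{3}$$

This condition is also necessary when $S$ and $C$ commute, in particular when $C=0$. Our subject is what happens when they do not commute.

For the related block triangular and Uzawa schemes the convergent shifts always form a half-line; see Remark 2.3. Southworth, Sivas and Rhebergen [10] show that the classical block Jacobi scheme, with $M=C$ nonsingular, converges exactly when its triangular counterparts do. Their argument does not extend to $M\ne C$.

Three ideas from other fields are relevant. In mechanics it is known that a system with indefinite damping can be stable [3], which is analogous to convergence below $\hat\alpha$. It is also known that crossing frequencies can create short intervals of instability [7]. In control theory, quadratic upper bounds for the number of stability intervals of a one-parameter matrix family are standard [6, 9]. We are not aware of a matching lower bound for the restricted family (2), or of published bounds on the loss incurred in (3).

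Let $\Omega$ be the set of $\alpha>0$ for which (2) converges for every initial guess. The smallest valid threshold is

$$\alpha_*=\min\{a\ge0:(a,\infty)\subset\Omega\}.$$

Let $K_\theta(n)$ be the least constant, possibly infinite, such that $\hat\alpha\le K_\theta(n)\,\alpha_*$ for all problems (1) with $C$ of order $n$. It measures how much any threshold theorem can gain over (3). With

$$\beta=3+2\sqrt2$$

and an absolute constant $c_0$, we prove the following.

| Case | $M$ | Worst-case ratio |
|---|---|---|
| I | $\alpha I+C$ | $\beta^{n-1}\le K_1(n)\le c_0\beta^n$ |
| II | $\alpha I$ | $K_0(n)\le16$ |
| III | $\alpha I+C/2$ | $K_{1/2}(n)=\infty$ for $n\ge2$ |

We also show that no threshold condition can be both necessary and sufficient in general. In all three cases the largest possible number of components of $\Omega$ lies between $\binom{\lfloor n/2\rfloor}{2}+1$ and $n^2+1$.

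Section 2 counts the components of $\Omega$, and Section 3 proves the bounds in the table. Section 4 describes all sets $\Omega$ that occur in Case I. Section 5 contains our conclusions.

**Notation.** The spectral radius is denoted by $\rho$, and $\preceq$ is the semidefinite order. Arguments of complex numbers are principal values.

## 2 The convergence set and its components

We first reduce the problem to a quadratic matrix polynomial. We then construct problems with many intervals of convergence.

### 2.1 Reduction to a quadratic eigenvalue problem

Let $\mathcal G_\alpha$ be the iteration matrix of (2). Taking a Schur complement gives

$$\det(\lambda I-\mathcal G_\alpha)=\lambda^{m-n}\det Q(\lambda,\alpha)/\det M,$$

where

$$Q(\lambda,\alpha)=\lambda^2M-\lambda N+S=\alpha\lambda(\lambda-1)I+g(\lambda)C+S,\qquad g(\lambda)=\theta\lambda^2+(1-\theta)\lambda.\tag{4}$$

We call the $2n$ zeros of $\det Q(\cdot,\alpha)$ the *roots*. Thus $\alpha\in\Omega$ if and only if all roots lie in the open unit disc. In particular, $\Omega$ is open and depends only on $\theta$ and the pair $(S,C)$.

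Every pair with $S\succ0$ and $C\succeq0$ occurs, with $A=I$ and $B=S^{1/2}$. Multiplying a pair by $c>0$ replaces $\Omega$ by $c\,\Omega$. The convergence set of a direct sum of pairs is the intersection of their convergence sets.

**Lemma 2.1** [12, Section 6.2]. *Let $a,b,c$ be real, with $a>0$. The zeros of $a\lambda^2-b\lambda+c$ lie in the open unit disc exactly when $|c|<a$ and $|b|<a+c$.*

The next statement is the matrix form of [1, Theorem 2.2], and its proof is taken from there.

**Proposition 2.2.** *For $0\le\theta\le1$ we have $(\hat\alpha,\infty)\subset\Omega$, with equality if $SC=CS$.*

*Proof.* If $Q(\lambda,\alpha)y=0$ with $y\ne0$, then $\lambda$ is a zero of $(y^*My)\lambda^2-(y^*Ny)\lambda+y^*Sy$. The conditions of Lemma 2.1 hold when $M\succ S$ and $2M+S\succ C$, that is, when $\alpha>\hat\alpha$. If $S$ and $C$ commute, then $Q$ is a direct sum of scalar quadratics, and the lemma also gives necessity. □

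**Remark 2.3.** For the two generalized Gauss–Seidel schemes of [1], the nonzero eigenvalues of the iteration matrix are those of $I-M^{-1}(S+C)$. These schemes converge exactly when $2M\succ S+C$, which defines a half-line of shifts.

**Example 2.4.** Let $\theta=0$, $A=I$, and

$$B=\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}8&8\\8&8\end{pmatrix}.$$

Then $\hat\alpha=9+4\sqrt5\approx17.9$, and

$$\det Q(\lambda,4)=(2\lambda+1)^4,\qquad \det Q(\lambda,8)=64\lambda^4+80\lambda^2-64\lambda+1.$$

Hence $\rho(\mathcal G_4)=1/2$. The single multiple root is modelled on optimally damped oscillators [4].

The second polynomial is positive at $0$ and $1$ and negative at $1/2$, so it has two real zeros. The squares of its four zeros sum to $-5/2$, which forces $\rho(\mathcal G_8)^2>5/4$. Thus doubling the shift destroys convergence.

### 2.2 The number of components

Fix $\theta\in[0,1]$ and put

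$$\lambda_0=e^{i\varphi},\qquad \cos\varphi=\frac{\theta}{2+2\theta},\qquad 0<\varphi\le\frac\pi2,\qquad g_0=g(\lambda_0).$$

Note that $\operatorname{Im}g_0=\sin\varphi\,(2\theta\cos\varphi+1-\theta)>0$. Our building block has a root that moves tangentially to the unit circle with a prescribed speed.

**Lemma 2.5.** *For every sufficiently large $v>0$ there are positive definite $S,C\in\mathbb R^{2\times2}$ with the following properties at $\alpha=1$. The numbers $\lambda_0$ and $\bar\lambda_0$ are simple roots, the other two roots lie in the open unit disc, and the root through $\lambda_0$ satisfies $d\lambda/d\alpha=iv\lambda_0$.*

*Proof.* The scalar polynomial $q=\alpha\lambda(\lambda-1)+g(\lambda)+1+\theta$ vanishes at $(\lambda_0,1)$. Its partial derivatives there are

$$q_\lambda=2i(1+\theta)\sin\varphi,\qquad q_\alpha=\lambda_0(\lambda_0-1).$$

Given $x,y\in\mathbb C$ and a small $\kappa>0$, write $x=x'+x''g_0$ with $x',x''$ real, put $\gamma=g_0+\kappa y$, and define

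$$S=(1+\theta+\kappa x')I+\sqrt\kappa\begin{pmatrix}-\operatorname{Re}\gamma&\operatorname{Im}\gamma\\ \operatorname{Im}\gamma&\operatorname{Re}\gamma\end{pmatrix},\qquad C=(1+\kappa x'')I+\sqrt\kappa\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Both matrices are positive definite for small $\kappa$, and

$$\det Q=\big(q+\kappa(x'+x''g)\big)^2-\kappa(g-\gamma)(g-\bar\gamma).$$

Therefore $F=\kappa^{-2}\det Q(\lambda_0+\kappa t,1+\kappa\epsilon)$ is a polynomial in $\kappa,t,\epsilon$ and the real and imaginary parts of $x,y$. With $b=2i(\operatorname{Im}g_0)g'(\lambda_0)$,

$$F|_{\kappa=0}=(q_\lambda t+q_\alpha\epsilon+x)^2-bt+2i(\operatorname{Im}g_0)y.$$

Let $\ell=iv\lambda_0$. We require $F=0$ and $\ell\,\partial_tF+\partial_\epsilon F=0$ at $t=\epsilon=0$. For $\kappa=0$ these equations read

$$x^2+2i(\operatorname{Im}g_0)y=0,\qquad 2x(q_\lambda\ell+q_\alpha)=b\ell.$$

For large $v$ they have a unique solution $(x,y)$, at which the Jacobian is nonsingular. By the implicit function theorem the solution persists for small $\kappa$.

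At $\kappa=\epsilon=0$ the zeros of $F$ are $t=0$ and

$$t_2=\frac{b\,q_\alpha}{q_\lambda^2(q_\lambda\ell+q_\alpha)}.$$

As $v\to\infty$, the quantity $vt_2/\lambda_0$ tends to $bq_\alpha/(iq_\lambda^3\lambda_0^2)$. This limit is a negative multiple of $g'(\lambda_0)e^{-i\varphi/2}$, whose real part is $(1+\theta)\cos(\varphi/2)>0$. Hence $\operatorname{Re}(t_2/\lambda_0)<0$ for large $v$.

For small $\kappa$, the root $\lambda_0+\kappa(t_2+o(1))$ is therefore nonreal and lies inside the unit circle. This root, $\lambda_0$, and their conjugates are the four roots. The second equation imposed on $F$ gives $d\lambda/d\alpha=\ell$. □

**Theorem 2.6.** *Let $0\le\theta\le1$. For every problem (1), the set $\Omega$ has at most $n^2+1$ components. For every $n\ge2$ there is a problem for which it has at least $\binom{\lfloor n/2\rfloor}{2}+1$ components.*

*Proof.* The upper bound is a guardian map argument, as in [9]. Denote the roots by $\lambda_1,\dots,\lambda_{2n}$ and put

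$$R(\alpha)=\det Q(-1,\alpha)\cdot(\det M)^{2n-1}\prod_{j<k}(1-\lambda_j\lambda_k).$$

The expression following $\det Q(-1,\alpha)$ is a homogeneous polynomial of degree $2n-1$ in the coefficients of $\det Q(\cdot,\alpha)$. Hence $R$ is a real polynomial of degree at most $n+n(2n-1)=2n^2$. It is positive on $\Omega$.

At a positive boundary point of $\Omega$, some root has modulus one. That root is not $1$, because $Q(1,\alpha)=S+C$. It is therefore $-1$ or nonreal, and $R$ vanishes in either case.

Two consecutive components of $\Omega$ are separated either by an interval with two endpoints or by a single point. In the latter case $R$ has a multiple zero there. So there are at most $n^2$ gaps between components.

For the lower bound, let $p=\lfloor n/2\rfloor$. Form the direct sum of $p$ pairs from Lemma 2.5 with distinct speeds $v_1,\dots,v_p$, and put $V=\operatorname{diag}(v_j)$. The kernel of $Q(\lambda_0,1)$ is spanned by the columns of a $2p\times p$ matrix $X$, one column for each block. Each block is complex symmetric and has $\lambda_0$ as a simple root. We can thus scale the columns so that, at $(\lambda_0,1)$,

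$$\lambda_0X^T(\partial_\lambda Q)X=I,\qquad X^T(\partial_\alpha Q)X=-iV.\tag{5}$$

Choose real numbers $c_1,\dots,c_p$ such that the lines $\epsilon\mapsto v_j\epsilon+c_j$ cross at $\binom p2$ different abscissas. Choose one test point in each of the $\binom p2+1$ complementary intervals. For a small $\delta>0$ put

$$E=i\operatorname{diag}(c_j)+\delta(2\mathbf 1\mathbf 1^T-3I).$$

At a test point the numbers $v_j\epsilon+c_j$ are distinct, so every eigenvalue of $i\epsilon V+E$ has real part $-\delta+o(\delta)$. At a crossing point, the double eigenvalue splits to first order according to

$$\delta\begin{pmatrix}-1&2\\2&-1\end{pmatrix},$$

so one eigenvalue has real part $\delta+o(\delta)$. Fix $\delta$ so that these signs hold at all test points and crossing points.

Since $g_0$ is nonreal, every complex symmetric matrix has the form $S'+g_0C'$ with $S',C'$ real symmetric. Choose $S',C'$ with $X^T(S'+g_0C')X=-E$. Replace $(S,C)$ by $(S+\eta S',C+\eta C')$, where $\eta>0$ is small.

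Complete $X$ to a nonsingular matrix $(X,Y)$. By (5), the matrix

$$(X,Y)^TQ\big(\lambda_0(1+\eta t),1+\eta\epsilon\big)(X,Y)$$

has leading block $\eta(tI-i\epsilon V-E)+O(\eta^2)$ and off-diagonal blocks $O(\eta)$. Its trailing block has a nonsingular limit. By Hurwitz's theorem, the $p$ roots near $\lambda_0$ are $\lambda_0(1+\eta t+o(\eta))$, where $t$ runs through the eigenvalues of $i\epsilon V+E$. Apart from these roots and their conjugates, all roots stay inside the unit circle.

For small $\eta$, the shift $1+\eta\epsilon$ therefore belongs to $\Omega$ at every test point and at no crossing point. If $n$ is odd, append the scalar pair $(1/2,0)$, whose convergence set is $(1/2,\infty)$. □

## 3 How far the thresholds can be lowered

Both upper bounds in this section use the following classical facts.

**Lemma 3.1** [11, 8].

1. *If $Y(z)$ is a holomorphic matrix function on a domain, then $\log\rho(Y(z))$ is subharmonic or identically $-\infty$.*
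2. *Let a subharmonic function on a subdomain of a half-plane be bounded above. If its upper limit is at most zero at all but finitely many boundary points, then it is at most zero throughout the domain.*

### 3.1 Case II: a factor of at most 16

**Theorem 3.2.** *Let $\theta=0$ and $a>0$. Suppose that $\rho(\mathcal G_\alpha)\le1$ for all $\alpha\ge a$. Then*

$$C+zS\preceq\frac{4a}{1-z}\,I\qquad(0<z<1).\tag{6}$$

*In particular, $\lambda_{\max}(S)\le16a$ and $\lambda_{\max}(C)\le4a$. Consequently $K_0(n)\le16$.*

*Proof.* For $|z|<1$ put

$$X(z)=-\frac{z(C+zS)}{a(1-z)}.$$

We have $z^2Q(1/z,\alpha)=(1-z)(\alpha I-aX(z))$ and $X(0)=0$. Hence $X(z)$ has no eigenvalue in $[1,\infty)$.

The function $k(y)=4y/(1+y)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. So $Y(z)=k^{-1}(X(z))$ is holomorphic, with $Y(0)=0$ and $\rho(Y(z))<1$. Applying Lemma 3.1 to $Y(z)/z$ gives $\rho(Y(z))\le|z|$. This is the Schwarz lemma for the spectral radius [5].

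For $0<z<1$ the matrix $X(z)$ is real symmetric. Since $k$ is increasing on $(-1,1)$, its eigenvalues are at least $k(-z)=-4z/(1-z)^2$. This is (6). Taking $z=1/2$ and letting $z\to0$ give the two eigenvalue bounds. Finally, any $a>\alpha_*$ satisfies the hypothesis. □

Thus even the simplest Case II bound of [1], namely $\max\{\lambda_{\max}(S),\lambda_{\max}(C)/2\}$, is within a factor 16 of the best threshold.

### 3.2 Graded examples for Cases I and III

Let $\theta\in\{1,1/2\}$, and let $\nu$ be the zero of $g+\theta$ in the upper half-plane. Put $d=\nu g'(\nu)$ and $\zeta=\alpha\nu(1-\nu)$. Explicitly,

$$\begin{aligned}\theta=1:&\quad \nu=i,&&d=-2,&&\zeta=(1+i)\alpha;\\ \theta=\tfrac12:&\quad \nu=e^{2\pi i/3},&&d=-\tfrac{\sqrt3}{2}e^{i\pi/6},&&\zeta=i\sqrt3\,\alpha.\end{aligned}$$

Given $L>0$ and $0<r_1<\dots<r_n$, define a positive vector $y$ by $y_1^2+\dots+y_k^2=L+r_k$. For small $\tau>0$ set

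$$H=yy^T-LI,\qquad C=\operatorname{diag}(\tau^{-1},\dots,\tau^{-n}),\qquad S=\theta C+H.\tag{7}$$

Then $S\succ0$ and $\hat\alpha=\lambda_{\max}(H)=r_n$. The use of a graded diagonal to separate eigenvalues goes back to Fisher and Fuller [2].

**Lemma 3.3.** *Put*

$$x_1=\zeta-r_1,\qquad x_k=(\zeta+L)\frac{\zeta-r_k}{\zeta-r_{k-1}}\quad(2\le k\le n).$$

*For the pair (7) and small $\tau$, the roots are numbers $\lambda_1,\dots,\lambda_n$ and their conjugates, where*

$$\tau^{-k}\big(1-|\lambda_k|^2\big)\longrightarrow-2\operatorname{Re}(x_k/d)\qquad(\tau\to0).$$

*The convergence is uniform, together with all derivatives in $\alpha$, on compact sets of admissible $(\alpha,r_1,\dots,r_n)$.*

*Proof.* Here $Q=(g+\theta)C+H+\alpha\lambda(\lambda-1)I$. Substitute $\lambda=\nu(1+\tau^ks)$, and multiply row $j$ by $\tau^{j-k}$ for each $j>k$. The determinant becomes a polynomial in $\tau,s,\alpha,y$. At $\tau=0$ it equals

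$$\pm(ds)^{n-k}(ds\,\Delta_{k-1}-\Delta_k),$$

where $\Delta_0=1$ and $\Delta_k=(\zeta+L)^{k-1}(\zeta-r_k)$ are the leading principal minors of $\zeta I-H$.

Since $\zeta$ is nonreal, $s=x_k/d$ is a simple nonzero zero. The implicit function theorem continues it to an analytic function $s_k(\tau,\alpha,y)$. The roots $\lambda_k=\nu(1+\tau^ks_k)$ are distinct and lie in the upper half-plane, so with their conjugates they are all the roots. Finally,

$$\tau^{-k}(1-|\lambda_k|^2)=-2\operatorname{Re}s_k-\tau^k|s_k|^2.\qquad\square$$

For $\theta=1$ the limit in the lemma is $\operatorname{Re}x_k$. We have $\operatorname{Re}x_1=\alpha-r_1$. For $k\ge2$, with the same uniformity,

$$L^{-1}|\zeta-r_{k-1}|^2\operatorname{Re}x_k\longrightarrow2\alpha^2-(r_{k-1}+r_k)\alpha+r_{k-1}r_k\qquad(L\to\infty).\tag{8}$$

This quadratic is positive for all $\alpha$ exactly when $(r_{k-1}+r_k)^2<8r_{k-1}r_k$, that is, when $r_k/r_{k-1}<\beta$.

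**Theorem 3.4.** *We have $K_1(n)\ge\beta^{n-1}$ for $n\ge1$, and $K_{1/2}(n)=\infty$ for $n\ge2$.*

*Proof.* For $\theta=1$ take $r_k=b^{k-1}$ with $1<b<\beta$, and let $0<\epsilon<1$. Choose $L$ large and then $\tau$ small. By Lemma 3.3 and (8), $[1+\epsilon,r_n+1]\subset\Omega$. Larger shifts are covered by Proposition 2.2. Hence $\alpha_*\le1+\epsilon$, while $\hat\alpha=b^{n-1}$. Now let $b\to\beta$ and $\epsilon\to0$.

For $\theta=1/2$ the limit in Lemma 3.3 is positive whenever $0<\arg x_k<2\pi/3$. Take $r_1=1/2$ and $r_n$ arbitrarily large, and let $1\le\alpha\le r_n+1$. The condition holds for $k=1$ because $\alpha>r_1$.

For $k\ge2$, the argument of $(\zeta-r_k)/(\zeta-r_{k-1})$ lies in $(0,\pi/2)$, because $\zeta$ is on the positive imaginary axis. Also $0<\arg(\zeta+L)<\pi/6$ for large $L$. For small $\tau$ we obtain $\alpha_*\le1$, while $\hat\alpha=r_n$. □

### 3.3 Case I: the matching upper bound

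We now show that the graded examples are extremal up to an absolute constant. We need a standard consequence of the Gauss–Lucas theorem.

**Lemma 3.5.** *Let $x_1,\dots,x_n$ lie in an open half-plane whose boundary contains $0$. Then their elementary symmetric functions $e_0,\dots,e_n$ are nonzero, and each $e_k/e_{k-1}$ lies in the same half-plane.*

*Proof.* The derivative of order $n-k$ of $\prod_j(z+x_j)$ has zeros $-y_1,\dots,-y_k$, with each $y_j$ in the given half-plane. Its value at $0$ is $(n-k)!\,e_k$, so $e_k\ne0$. Its logarithmic derivative at $0$ is $(n-k+1)e_{k-1}/e_k=\sum_j1/y_j$, and the claim follows. □

**Theorem 3.6.** *There is an absolute constant $c_0$ such that $K_1(n)\le c_0\beta^n$ for all $n$.*

*Proof.* Fix any number larger than $\alpha_*$ and rescale the pair so that this number is $1$. Then $[1,\infty)\subset\Omega$. Put $T=S+C$ and $H=S-C$, so that $T\succ0$ and $H\preceq T$. It suffices to prove that $\lambda_{\max}(H)\le c_0\beta^n$.

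For $\operatorname{Re}u>0$ define

$$w=\frac12\Big(u+\frac1u\Big),\qquad W(u)=\frac{wT-H}{1+u}.$$

For $u\neq1$ the number $\lambda=(1+u)/(1-u)$ lies outside the unit circle, and

$$(1-u)^2Q(\lambda,\alpha)=2u(1+u)\big(W(u)+\alpha I\big).$$

Also $W(1)=C$. Consequently, for $a\ge1$, the matrix $W(u)+aI$ has no eigenvalue in $(-\infty,0]$. Its principal logarithm $\Lambda(u)$ is holomorphic. By Lemma 3.1 the continuous functions

$$\psi_\pm(u)=\log\rho\big(e^{\mp i\Lambda(u)}\big)=\max\{\pm\arg\mu:\ \mu\text{ is an eigenvalue of }W(u)+aI\}$$

are subharmonic. They take values in $(-\pi,\pi)$.

The map $u\mapsto w$ takes the open first quadrant conformally onto $\{\operatorname{Re}w>0\}\setminus[1,\infty)$. It takes the part with $|u|<1$ onto the open fourth quadrant, and the arc $|u|=1$ onto $(0,1)$. We use it to regard $\psi_\pm$ as functions of $w$.

For real $u>0$ we have $w\ge1$ and $W(u)\succeq0$, so $\psi_\pm=0$. On the arc, the eigenvalues of $W(u)+aI$ have arguments

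$$\arg\big(a(1+u)-\xi\big)-\tfrac12\arg u,\tag{9}$$

where $\xi$ runs through the real eigenvalues of $H-wT$. It follows that, for real $w>0$,

$$\psi_-\le\frac\pi4\quad\text{always},\qquad \psi_+\le\frac\pi4\quad\text{if }H-wT\preceq aI.\tag{10}$$

*Step 1.* Define

$$\omega(a)=\max\big\{0,\lambda_{\max}\big(T^{-1}(H-aI)\big)\big\}.$$

This function is nonincreasing, and it is less than $1$ for $a>0$. We claim that

$$\omega(a)\le2a^{-1/8}\qquad(a\ge1).\tag{11}$$

Suppose that $\omega=\omega(a)>0$. For $w\ge\omega$ we have $H-wT\preceq aI$. On the domain $\{\operatorname{Re}w>0\}\setminus[\omega,\infty)$, the bounded harmonic function

$$\pi-\tfrac32\operatorname{Re}\arcsin(w/\omega)$$

has boundary values $\pi$ on the imaginary axis and $\pi/4$ on the slit. By (10) and Lemma 3.1 it majorizes $\psi_+$.

At $w=\frac{\sqrt3}{2}\omega$ this gives $\psi_+\le\pi/2$. By (9), every eigenvalue $\xi$ of $H-wT$ then satisfies $\arg(a(1+u)-\xi)\le3\pi/4$. Hence

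$$\xi\le a(1+\operatorname{Re}u+\operatorname{Im}u)\le3a.$$

We have shown that $\omega(3a)\le\frac{\sqrt3}{2}\omega(a)$. Since $\frac{\sqrt3}{2}<3^{-1/8}$, iteration gives (11).

*Step 2.* Let $\alpha\ge3$ and $\zeta=(1+i)\alpha$. We claim that every eigenvalue $x$ of $T^{-1}(\zeta I-H)$ satisfies

$$0<\arg x\le\frac\pi2+5\alpha^{-1/16}.\tag{12}$$

Put $w=-x$. A unit eigenvector $y$ gives $w\,y^*Ty=y^*(H-\alpha I)y-i\alpha$. Thus $\operatorname{Im}w<0$ and $\operatorname{Re}w\le\omega(\alpha)$. We may assume that $\operatorname{Re}w>0$, since (12) is clear otherwise. Then $\arg x=\pi/2+\delta$, where $\delta=\arg w+\pi/2\in(0,\pi/2)$.

Take $a=1$. In the fourth quadrant, (10) and Lemma 3.1 give

$$\psi_-\le\pi-\tfrac32\delta.$$

Let $u$ be the point of the quarter disc corresponding to $w$, and put $z=\zeta/(1+u)$. Then $1-z$ is an eigenvalue of $W(u)+I$. Moreover $|z|\ge2$, and $\eta=\arg z$ lies in $(0,\pi/4)$. Therefore

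$$\tfrac32\delta\le\arg(z-1)\le2\eta.$$

The last inequality holds because $|z-1|\ge1$: in the triangle with vertices $0,1,z$, the angle at $z$ is at most the angle at $0$.

From $2w=(u-i)(u+i)/u$ we get $|u-i|\le2|w|$. Since $\eta$ is the angle between $1+i$ and $1+u$,

$$\sin\eta\le|u-i|/\sqrt2\le\sqrt2\,|w|.$$

Hence $\delta\le\frac43\cdot\frac\pi2\sqrt2\,|w|\le3|w|$, and

$$\delta^2\le3|w|\cdot\tfrac\pi2\sin\delta=\tfrac{3\pi}{2}\operatorname{Re}w\le5\,\omega(\alpha).$$

Together with (11), this proves (12).

*Step 3.* For $\zeta\in\mathbb C$, let $p_k(\zeta)$ be the $k$th elementary symmetric function of the eigenvalues of $T^{-1}(\zeta I-H)$. It is a real polynomial of degree $k$. When $\operatorname{Im}\zeta>0$, these eigenvalues lie in the upper half-plane. By Lemma 3.5, $p_k$ has only real zeros, and $f_k=p_k/p_{k-1}$ maps the upper half-plane into itself.

Let $h_k$ be the largest zero of $p_k$, with $h_0=-\infty$. Then $h_n=\lambda_{\max}(H)$. Put $s_0=21^{16}$ and $\epsilon(s)=21s^{-1/16}$. We claim that

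$$s\ge s_0,\quad h_{k-1}\le s\quad\Longrightarrow\quad h_k<s':=\beta\,(1+\epsilon(s))^2s.\tag{13}$$

Suppose instead that $h_k\ge s'$. A real rational function that preserves the upper half-plane is strictly increasing between its poles. Since $f_k$ has no pole in $(s,\infty)$ and vanishes at $h_k$, it is negative on $(s,s')$. The harmonic function $\arg f_k\in(0,\pi)$ thus has boundary value $\pi$ there. By Lemma 3.1,

$$\arg f_k(\zeta)\ge\Phi(\zeta):=\arg\frac{\zeta-s'}{\zeta-s}\qquad(\operatorname{Im}\zeta>0).$$

Write $t_0=\sqrt\beta=1+\sqrt2$ and $t=t_0(1+\epsilon(s))$, so that $s'=t^2s$. Take $\zeta=(1+i)\alpha$ with $\alpha=ts/\sqrt2\ge s$. A direct calculation, using $\epsilon(s)\le1$, gives

$$-\cot\Phi=\frac{t^2-2\sqrt2\,t+1}{t^2-1}=\frac{(t-t_0)(t-t_0^{-1})}{t^2-1}\ge\frac{t-t_0}{t+1}\ge\frac{\epsilon(s)}3.$$

Hence

$$\arg f_k(\zeta)\ge\frac\pi2+\frac{\epsilon(s)}4>\frac\pi2+5\alpha^{-1/16}.$$

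On the other hand, the sector in (12) is an intersection of open half-planes with $0$ on their boundaries. By Lemma 3.5 it contains $f_k(\zeta)$. This contradiction proves (13).

Define $s_k=\beta(1+\epsilon(s_{k-1}))^2s_{k-1}$. By (13) and induction, $h_k\le s_k$. Since $s_k\ge\beta^ks_0$, we have $\epsilon(s_k)\le\beta^{-k/16}$. Therefore

$$\lambda_{\max}(H)\le s_n\le\beta^n\,s_0\prod_{k\ge0}\big(1+\beta^{-k/16}\big)^2,$$

and the product converges. □

**Remark 3.7.** In Case I, a large loss requires strong cancellation between $S$ and $C$, as in (7). Suppose that $\hat\alpha>0$. A leading eigenvector of $H$ shows that $\omega(\hat\alpha/2)\ge\hat\alpha/(4\lambda_{\max}(S))$. Combining this with (11) and undoing the scaling gives the dimension-free bound

$$\hat\alpha\le2\big(8\lambda_{\max}(S)/\hat\alpha\big)^8\,\alpha_*.$$

## 4 The convergence sets that occur in Case I

If one ratio $r_k/r_{k-1}$ in (7) exceeds $\beta$, an interval of divergence appears. This leads to a complete description of the possible sets $\Omega$.

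**Theorem 4.1.** *Let $\theta=1$. A subset of $(0,\infty)$ is the convergence set of some problem (1), of some size, if and only if one of the following holds:*

1. *it equals $(0,\infty)$;*
2. *it is a finite union of open intervals, is unbounded, and has a positive infimum.*

*Proof.* We begin with necessity. By Proposition 2.2 and Theorem 2.6, $\Omega$ is an unbounded finite union of open intervals. If $S\preceq C$, it equals $(0,\infty)$.

Otherwise $S^{-1}C$ has an eigenvalue $\gamma\in[0,1)$. At $\alpha=0$ the polynomial

$$z^{2n}\det Q(1/z,\alpha)=\det\big(\alpha(1-z)I+C+z^2S\big)$$

has the zero $i\sqrt\gamma$ in the open unit disc. It retains a zero there for small $\alpha>0$, and that zero is not $0$ because $M\succ0$. Hence $\inf\Omega>0$.

For sufficiency, the scalar pair $(1,1)$ gives $(0,\infty)$, and the scalar pair $(a_0,0)$ gives $(a_0,\infty)$. In view of direct sums, it is enough to find, for given $0<a_0<a\le b$, a pair with

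$$\Omega\cap[a_0,\infty)=[a_0,\infty)\setminus[a,b].\tag{14}$$

Choose $n$ with $2\cdot5^{2-n}a\le a_0$. In (7) take $r_k=5^{k-n+1}$ for $k<n$, and let $r_n=r$ vary in $[5,R]$. For $k=n$ the quadratic in (8) is

$$P_r(\alpha)=\alpha^2+(\alpha-1)(\alpha-r).$$

It is positive outside $(1,r)$, and $P_5$ is positive everywhere. The ratio of its zeros tends to infinity with $r$. Fix $R$ so that this ratio exceeds $b/a$ at $r=R$.

Let $J=[2r_1,R+1]$. Choose $L$ large and then $\tau$ small. By Lemma 3.3 and (8), $|\lambda_k|<1$ for all $k<n$, $\alpha\in J$ and $r\in[5,R]$. Furthermore,

$$F_r(\alpha)=L^{-1}|\zeta-1|^2\,\tau^{-n}\big(1-|\lambda_n|^2\big)$$

is as close to $P_r$ in $C^2(J)$ as we wish, uniformly in $r$. In particular, $F_r$ is strictly convex, depends continuously on $r$, and is positive on $[2r_1,1]$ and at $R+1$.

The set $J\setminus\Omega=\{F_r\le0\}$ is empty for $r=5$. For $r=R$ it is an interval whose endpoints have ratio greater than $b/a$. Let $r^*$ be the largest $r$ with $\min_JF_r\ge0$. At $r^*$ the set is a single point, and for $r\ge r^*$ it is an interval with continuously varying endpoints.

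Hence for some $r$ it equals $[a',b']$ with $a'>1$ and $b'/a'=b/a$. All shifts to the right of $J$ converge, by Proposition 2.2. Multiplying the pair by $a/a'$ gives (14), because $2r_1a/a'\le a_0$. □

**Remark 4.2.** Case II is more rigid. The set $(1,\infty)\setminus\{17\}$ occurs in Case I. If it occurred in Case II, continuity would give $\rho(\mathcal G_\alpha)\le1$ for all $\alpha\ge1$. Theorem 3.2 would then give $\hat\alpha\le16$, and so $17\in\Omega$.

## 5 Conclusions

The three splittings of [1] have convergence conditions of the same form, but the room for improving them differs greatly. For $M=\alpha I$ the known threshold can be lowered by at most a factor of 16. For $M=\alpha I+C$ the worst-case loss in (3) has exact order $(3+2\sqrt2)^n$. For $M=\alpha I+C/2$ it is unbounded already when $n=2$. In all three cases the convergent shifts can form quadratically many intervals.

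We do not claim that the constants 16 and $c_0$ are optimal. It remains open whether $K_1(n)=\beta^{n-1}$, and we have not determined the leading constant in Theorem 2.6. All results concern the stationary scheme with exact block solves. The extremal examples are algebraic constructions, and we make no claim that they arise from finite element discretizations.
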